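# Coordination at Most Doubles the Advantage in Ensemble Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $k$ classifiers for a balanced binary label and let them coordinate. They may divide the input space among themselves, and each may be selected and configured after earlier ones have answered. We determine how much is lost when the same classifiers work independently. For classifiers that treat both labels symmetrically, we find the smallest and largest possible independent accuracy, for every $k$ and every coordinated accuracy, and we construct the extremal ensembles. Independence always retains a fraction $1-1/e$ of the advantage over guessing. For arbitrary classifiers, the optimal fraction is $1/2$. There are two practical consequences. (1) Five independent copies of each symmetric classifier fall short of any coordination by less than 0.4 percentage points. (2) Under any budget, some fixed selection of classifiers has at least half the advantage of the best adaptive selection. The same argument gives a sharp chain rule for total variation, and the best constant, 2, for comparing the first absolute moment of a martingale with that of a sum of independent copies of its increments.

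## 1 Introduction

A clinic screens retina images with $k$ black-box classifiers, each of which reports a diagnosis and a confidence. Meyen et al. (2021) proved that, at given individual accuracies, the ensemble is best when its members are *specialists*, which are certain on some inputs and guess on the others. It is worst when they are *generalists*, whose confidence is constant. Those authors stress that their specialists are independent and never agree on who covers which patients.

The clinic could arrange such an agreement. A gate could give each classifier its own type of image, as in a mixture of experts (Jacobs et al., 1991). A classifier could also be called only when earlier ones leave the case undecided, as in a cascade (Viola and Jones, 2001). **If every classifier keeps its individual behavior, how much accuracy can coordination add? And which kind of coordination adds the most?**

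One might expect that there is no limit. Take $k$ specialists that are each certain on a fraction $1/k$ of the patients. They make no errors if they split the patients among themselves, but as independent classifiers they leave about $1/e$ of the patients to guessing. So the two error rates cannot be compared. We show that the two *advantages over guessing* can.

**The first contribution** is an exact answer for the symmetric classifiers of Meyen et al. (Section 4). No scheme gains more from coordination than a *relay*, in which exactly one classifier is active on each input. This remains true when later classifiers may react to earlier outputs.

**The second contribution** covers arbitrary classifiers (Section 5). These can also coordinate on which label to look for, and the largest possible gain rises from $e/(e-1)$ to exactly 2. Every joint distribution of outputs can be generated step by step, so this is also a theorem about the total variation distance between any two distributions on a finite product space.

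Comparisons between dependent and independent choices have been studied in optimization, channel discrimination and martingale theory. The sharp results in optimization need submodularity, which accuracy lacks. Section 3.1 reviews this work.

## 2 Setup, notation, and background

### 2.1 Individual classifiers and their modes

The label $Y$ is uniform on $\{-1,+1\}$. A **mode** is a pair $m=(P_m^+,P_m^-)$ of distributions on a finite set. A classifier run in mode $m$ returns an output with law $P_m^Y$.

The **symmetric mode with confidence** $c\in[1/2,1]$ returns $Y$ with probability $c$ and $-Y$ otherwise. A classifier that is skipped is *idle*, which is the case $c=1/2$. A classifier is *symmetric* if it only uses symmetric modes.

### 2.2 Coordinated and independent ensembles

**Definition 1. (Coordinated ensemble)** Let the gate $Z$ be a finitely valued random variable independent of $Y$. In step $n=1,\dots,k$, a rule looks at $Z$ and the earlier outputs $X_1,\dots,X_{n-1}$. It picks a classifier $J_n\in\{1,\dots,k\}$ that has not yet been run, and a mode $M_{J_n}$ for it. Given $Y,Z,X_1,\dots,X_{n-1}$, the output $X_n$ has law $P^Y_{M_{J_n}}$.

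Thus $M_i$ is the random mode of classifier $i$, and we denote its law by $f_i$. The gate contains any randomization, as well as label-independent features such as image quality. A gate that carries information about $Y$ can be counted as one more classifier.

Let $\mathcal F_n=\sigma(Z,X_1,\dots,X_n)$ and $p_n=P(Y=+1\mid\mathcal F_n)$. The outputs are combined optimally. The accuracy, advantage and information of the ensemble are
$$\mathrm{acc}=\mathbb E\max\{p_k,1-p_k\},\qquad \mathrm{adv}=2\,\mathrm{acc}-1,\qquad \mathrm I=1-\mathbb E H_2(p_k),$$
where $H_2$ is the binary entropy in bits. The advantage equals the total variation distance between the laws of the record $(Z,X_1,\dots,X_k)$ under the two labels.

A **schedule** $\mathbf m=(m_1,\dots,m_k)$ is an ensemble with fixed modes. We write $\mathrm{adv}(\mathbf m)$ for its advantage.

**Definition 2. (Independent version)** The independent version of a coordinated ensemble draws modes $M_i'\sim f_i$ independently of each other and of $Y$. It then runs this schedule and observes both modes and outputs.

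We use the subscripts "co" and "ind" for the two ensembles, so that $\mathrm{adv}_{\rm ind}=\mathbb E\,\mathrm{adv}(M_1',\dots,M_k')$. For symmetric classifiers, $f_i$ is a confidence distribution, and the independent version is the ensemble $\bigotimes_i f_i$ of Meyen et al. The **goal** is to compare $\mathrm{acc}_{\rm co}$ with $\mathrm{acc}_{\rm ind}$.

## 3 Comparing dependent with independent choices

### 3.1 Earlier approaches

For a nonnegative monotone submodular set function, making the elements of a random set independent retains a fraction $1-1/e$ of the expected value (Calinescu et al., 2007; Agrawal et al., 2012). In submodular stochastic probing, replaying a random path of an adaptive strategy retains one half (Bradac et al., 2019). The information of conditionally independent observations is submodular (Krause and Guestrin, 2005), but accuracy is not. One, two and three generalists of accuracy 70% achieve 70%, 70% and 78.4%.

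For discriminating two classical channels, adaptivity does not improve the error exponent (Hayashi, 2009), although it can help with finitely many queries (Harrow et al., 2010). Constant-factor estimates of total variation are known for product distributions (Kontorovich, 2026; Avital et al., 2026).

De la Peña (1990) bounded martingales by sums of independent copies of their increments, up to a universal constant. Makarychev and Sviridenko (2018) found optimal constants in his companion inequality for nonnegative summands. To our knowledge, the optimal constant for the first moment of a martingale has not been determined before.

### 3.2 Approach with spectra

For real $t$, define
$$w_t(p)=2\,p^{1/2+\mathrm it}(1-p)^{1/2-\mathrm it},\qquad \varphi_m(t)=\sum_x P_m^+(x)^{1/2+\mathrm it}P_m^-(x)^{1/2-\mathrm it},$$
with $0^{1/2\pm\mathrm it}=0$. Both have modulus at most 1. The function $\varphi_m$ is the Hellinger transform of the mode (Le Cam, 1986). We call $\varphi(t)=\mathbb E\,w_t(p_k)$ the **spectrum** of an ensemble. It determines the advantage and the information:
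$$\mathrm{adv}=\int(1-\operatorname{Re}\varphi)\,d\mu,\qquad \mathrm I=\int(1-\operatorname{Re}\varphi)\,d\nu. \tag{1}$$
Here $\mu$ and $\nu$ are the probability measures
$$\mu(dt)=\frac{2\,dt}{\pi(1+4t^2)},\qquad \nu(dt)=\frac{\pi\,\mu(dt)}{2\ln 2\,\cosh(\pi t)}.$$
These are the known spectral measures of the intersection and Jensen–Shannon kernels (Vedaldi and Zisserman, 2012). Section A of the Supplementary Material derives (1). Since $\mu$ and $\nu$ are positive, we can compare ensembles one frequency at a time.

## 4 Relays gain the most from coordination

In this section all classifiers are symmetric. Two ensembles will turn out to be extremal. In the first, the classifiers never duplicate each other's work. In the second, they always do.

**Definition 3. (Relay)** In the relay with accuracy $a$, the gate $Z$ is uniform on $\{1,\dots,k\}$. Classifier $Z$ runs with confidence $a$ and the others are idle.

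**Definition 4. (Stack)** In the stack with accuracy $a$, all classifiers run with confidence 1 with probability $2a-1$. Otherwise all are idle.

Let $\mathrm{Maj}_n(a)$ be the accuracy of the majority vote of $n$ independent voters of accuracy $a$, with ties broken by a fair coin. In particular, $\mathrm{Maj}_0(a)=1/2$.

**Theorem 5. (Relays and stacks bound the effect of coordination)** *Consider a coordinated ensemble of $k$ symmetric classifiers with $\mathrm{acc}_{\rm co}=a$, and let $N\sim\mathrm{Bin}(k,1/k)$. Then*
$$\mathbb E\,\mathrm{Maj}_N(a)\;\le\;\mathrm{acc}_{\rm ind}\;\le\;1-\tfrac12(2-2a)^k .$$
*For every $k$ and $a$, the relay attains the lower bound and the stack attains the upper bound. In particular,*
$$\mathrm{adv}_{\rm ind}\ge\bigl(1-(1-1/k)^k\bigr)\,\mathrm{adv}_{\rm co}\ge(1-1/e)\,\mathrm{adv}_{\rm co},$$
*and the first inequality is an equality for the relay with $a=1$.*

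The proof is in Section C. The idea is to treat the entire coordinated ensemble as one classifier. We take $k$ independent copies of it and activate each with probability $1/k$. At every frequency, the independent version is at least as good as this diluted ensemble.

In the retina example, suppose three coordinated classifiers reach 90%. Their independent accuracy then lies between 78.4% and 99.6%. Conversely, if an independent ensemble of any size has accuracy below $1-1/(2e)\approx81.6\%$, no gate or cascade with the same confidence distributions is perfect.

The loss can be made up with a few more classifiers.

**Corollary 6. (Independent copies replace coordination)** *In the setting of Theorem 5, let $\ell$ be odd and $N_\ell\sim\mathrm{Bin}(k\ell,1/k)$. The independent ensemble with $\ell$ classifiers of each confidence distribution $f_i$ has accuracy at least*
$$\mathbb E\,\mathrm{Maj}_{N_\ell}(a)\;\ge\;a-\tfrac12e^{-\ell}.$$
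*The relay attains the first bound.*

For $\ell=5$ the shortfall is below 0.4 percentage points, whatever the value of $k$.

The same two ensembles are extremal for information. Let $\mathrm{Gen}_n(x)$ be the ensemble information of $n$ independent generalists that each have information $x$, with $\mathrm{Gen}_0(x)=0$.

**Proposition 7. (Relays and stacks bound the ensemble information)** *In the setting of Theorem 5,*
$$\mathbb E\,\mathrm{Gen}_N(\mathrm I_{\rm co})\le \mathrm I_{\rm ind}\le1-(1-\mathrm I_{\rm co})^k .$$
*Relays attain the lower bound and stacks attain the upper bound.*

## 5 Bounds for arbitrary classifiers

### 5.1 Without symmetry, the factor is exactly 2

Many classifiers are better at confirming one label than the other. This allows a second kind of coordination.

**Definition 8. (Aligned one-sided specialists)** For $z\in\{-1,+1\}$, the one-sided mode $z$ raises an alarm with probability $q$ if $Y=z$, and never if $Y\neq z$. In the aligned ensemble, $Z$ is uniform on $\{-1,+1\}$ and all classifiers run in mode $Z$.

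When all classifiers look for the same label, their joint silence is evidence for the other label. In the independent version, about half of them look for each label, and silence says almost nothing. With $k=100$ and $q=0.002$, the accuracy drops from about 59% to about 55%. In the limit, this example is the worst possible.

**Theorem 9. (Coordination at most doubles the advantage)** *Every coordinated ensemble satisfies*
$$\mathrm{adv}_{\rm co}\le2\,\mathrm{adv}_{\rm ind}.$$
*The constant 2 is optimal. It is approached by aligned one-sided specialists.*

The proof is in Section D. Without symmetry the spectra are complex, and coordination can align their phases. We remove the phases by giving the coordinated ensemble a mirrored copy of every mode it has used. What remains at each frequency is a control problem, which we bound with an explicit potential function.

### 5.2 Fixed schedules under hard budgets

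The independent version uses each mode of each classifier as often as the coordinated ensemble does. It therefore preserves expected additive costs, but it may exceed a hard budget. For hard budgets we replay the whole list of modes on a fresh patient. For a schedule $\mathbf m$, define
$$\Phi(\mathbf m)=\int\Bigl(1-\prod_i|\varphi_{m_i}|\Bigr)d\mu .$$

**Theorem 10. (A fixed schedule retains half the advantage)** *Every coordinated ensemble, with random list of modes $\mathbf M=(M_1,\dots,M_k)$, satisfies*
$$\mathrm{adv}_{\rm co}\le2\,\mathbb E\,\Phi(\mathbf M)\le2\,\mathbb E\,\mathrm{adv}(\mathbf M).$$
*The constant 2 between the outer terms is optimal. In particular, some schedule that the ensemble uses with positive probability has advantage at least $\mathrm{adv}_{\rm co}/2$.*

This schedule satisfies every constraint on the list of modes that the coordinated ensemble always satisfies.

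The theorem also gives a selection method. Suppose each classifier in a pool has one active mode, and at most $B$ may be called. As a function of the active set, $\Phi$ is monotone and submodular, because its integrand is. Greedy selection reaches a fraction $1-1/e$ of the maximum of such a function (Nemhauser et al., 1978). Greedy selection on $\Phi$ therefore achieves at least $(1-1/e)/2$ times the advantage of the best *adaptive* strategy.

### 5.3 Bounds for total variation and martingales

Let $P$ and $Q$ be any distributions on a finite product $\Omega_1\times\dots\times\Omega_k$. Let $P_i^x$ and $Q_i^x$ be the conditional laws of coordinate $i$ given $x_1,\dots,x_{i-1}$, chosen arbitrarily for prefixes of probability zero.

**Corollary 11. (Chain rule for total variation)** *Let $x(1),\dots,x(k)$ each have law $(P+Q)/2$, and let them be either independent or all equal. Then*
$$\mathrm{TV}(P,Q)\le2\,\mathbb E\,\mathrm{TV}\Bigl(\bigotimes_iP_i^{x(i)},\ \bigotimes_iQ_i^{x(i)}\Bigr).$$
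*The constant 2 is optimal in both cases.*

Every upper bound for product distributions thus transfers to dependent ones. Bounding the distance of a product by the sum of the marginal distances recovers the usual hybrid bound, up to the factor 2.

The proofs also apply to ordinary characteristic functions.

**Theorem 12. (Sharp comparison of martingales with independent sums)** *Let $D_1,\dots,D_k$ be integrable real martingale differences. Let $D_1',\dots,D_k'$ be independent, with $D_i'$ distributed as $D_i$. Then*
$$\mathbb E\Bigl|\sum_iD_i\Bigr|\le2\,\mathbb E\Bigl|\sum_iD_i'\Bigr|,$$
*and no smaller constant works for all $k$.*

*If each $D_i$ is conditionally symmetric given the past, the optimal constant for length $k$ is $1/\kappa_k$. Here $\kappa_k=\mathbb E|\varepsilon_1+\dots+\varepsilon_N|$, the $\varepsilon_j$ are fair signs, $N\sim\mathrm{Bin}(k,1/k)$, and all of these are independent.*

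As $k\to\infty$, the constant $1/\kappa_k$ tends to about $1.484$. The proof is in Section E.

## 6 Discussion

Meyen et al. showed that specialization pays off without coordination. The results above quantify what coordination could add. Symmetric classifiers gain at most a factor $e/(e-1)$ in advantage, and they gain the most by taking turns. General classifiers gain at most a factor 2, which they approach by looking for the same label. Neither extremal scheme reacts to earlier outputs.

Both assumptions on the label are needed.

- **Balanced classes.** Suppose $P(Y=+1)=c\in(1/2,1)$, and two classifiers of confidence $c$ are active together with probability $q$. One alone cannot overturn the prior. The gain over the prior is therefore of order $q$ with coordination and of order $q^2$ without. The theorems do apply to balanced accuracy, provided the $f_i$ are computed with equal class weights.
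- **Two classes.** With $2^k$ equally likely classes, let classifier $i$ reveal bit $i$ of the label, and let all be active together with probability $q$. The gains over guessing are $q(2^k-1)/2^k$ with coordination and $((1+q)^k-1)/2^k$ without. Their ratio tends to $(2^k-1)/k$ as $q\to0$.

Two questions remain open. We do not know the exact bound at each accuracy for asymmetric classifiers. We also do not know whether the factor 2 in Theorem 10 improves when the best schedule replaces the average one.

---

# Supplementary Material

## A Accuracy and information from the spectrum

**Lemma S1. (Spectral representation)** *For $p\in[0,1]$,*
$$2\min\{p,1-p\}=\int w_t(p)\,\mu(dt),\qquad H_2(p)=\int w_t(p)\,\nu(dt).$$

*Proof.* All terms vanish for $p\in\{0,1\}$. Otherwise let $L=\ln\frac p{1-p}$, so that $w_t(p)=2\sqrt{p(1-p)}\,e^{\mathrm itL}$. The Cauchy law $\mu$ has characteristic function $e^{-|L|/2}$, which gives the first identity.

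For the second, splitting the integral at $q=p$ and then substituting $x=\ln\frac q{1-q}$ shows that
$$\ln2\cdot H_2(p)=\int_0^1\frac{\min\{p(1-q),(1-p)q\}}{q(1-q)}\,dq=\sqrt{p(1-p)}\int_{\mathbb R}\frac{e^{-|L-x|/2}}{2\cosh(x/2)}\,dx .$$
Insert $e^{-|L-x|/2}=\int e^{\mathrm it(L-x)}\mu(dt)$, and use $\int \frac{e^{-\mathrm itx}}{2\cosh(x/2)}dx=\frac{\pi}{\cosh(\pi t)}$. ∎

Setting $p=1/2$ shows that $\nu$ has mass 1. Setting $p=p_k$ and taking real parts and expectations gives (1).

**Lemma S2. (One step multiplies the spectrum)** *In a coordinated ensemble, $w_t(p_0)=1$ and*
$$\mathbb E[w_t(p_n)\mid\mathcal F_{n-1}]=\varphi_{M_{J_n}}(t)\,w_t(p_{n-1}).$$

*Proof.* The gate is independent of $Y$, so $p_0=1/2$. Condition on $\mathcal F_{n-1}$, write $p=p_{n-1}$, and let $(P^+,P^-)$ be the chosen mode. Output $x$ has probability $\lambda(x)=pP^+(x)+(1-p)P^-(x)$ and leads to $p_n=pP^+(x)/\lambda(x)$. Hence
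$$\lambda(x)\,w_t(p_n)=w_t(p)\,P^+(x)^{1/2+\mathrm it}P^-(x)^{1/2-\mathrm it}.$$
Sum over $x$. ∎

It follows that a schedule has spectrum $\prod_i\varphi_{m_i}$, and that
$$\varphi_{\rm ind}(t)=\prod_i\mathbb E\,\varphi_{M_i}(t). \tag{S1}$$
The symmetric mode with confidence $c$ has the real transform $\operatorname{Re}w_t(c)$.

## B Two inequalities at a single frequency

This section uses only the following structure.

- The complex process $W_0=1,W_1,\dots,W_k$ is adapted to a filtration $(\mathcal F_n)$, and $|W_n|\le1$.
- The complex random variables $\xi_1,\dots,\xi_k$ satisfy $|\xi_i|\le1$.
- The sequence $J_1,\dots,J_k$ is a random ordering of $\{1,\dots,k\}$. Both $J_n$ and $\xi_{J_n}$ are $\mathcal F_{n-1}$-measurable, and
$$\mathbb E[W_n\mid\mathcal F_{n-1}]=\xi_{J_n}W_{n-1}. \tag{S2}$$

By Lemma S2, this holds for $W_n=w_t(p_n)$ and $\xi_i=\varphi_{M_i}(t)$ at each fixed $t$.

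**Lemma S3. (Real factors)** *Suppose all $\xi_i$ are real, and let $R=\operatorname{Re}\mathbb EW_k$. Then*
$$\prod_i\mathbb E\xi_i\le\Bigl(1-\frac{1-R}k\Bigr)^k .$$

*Proof.* For $k=1$, (S2) gives equality. For $k\ge2$ the right side is nonnegative, so we may assume that the left side is positive. The signs $\sigma_i=\operatorname{sign}\mathbb E\xi_i$ then have product 1.

Put $u_n=\sigma_{J_1}\cdots\sigma_{J_n}\operatorname{Re}W_n$. Then $u_0=1$, $u_n\le 1$ and $\mathbb Eu_k=R$. By (S2),
$$\mathbb E(u_{n-1}-u_n)=\mathbb E\bigl[u_{n-1}(1-\sigma_{J_n}\xi_{J_n})\bigr]\le\mathbb E(1-\sigma_{J_n}\xi_{J_n}).$$
Every index occurs exactly once among the $J_n$. Summing over $n$ therefore gives $1-R\le\sum_i(1-|\mathbb E\xi_i|)$. The inequality of arithmetic and geometric means now yields
$$\prod_i\mathbb E\xi_i=\prod_i|\mathbb E\xi_i|\le\Bigl(\frac1k\sum_i|\mathbb E\xi_i|\Bigr)^k\le\Bigl(1-\frac{1-R}k\Bigr)^k. \qquad ∎$$

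For complex factors we need a potential function. Fix $b\in(0,1]$ and define
$$V(\rho)=\begin{cases}0,&0\le\rho\le b,\\[2pt] \frac23\rho-2b+\frac43b^{3/2}\rho^{-1/2},&b\le\rho\le1.\end{cases}$$
The two expressions agree at $\rho=b$. For $\rho>b$ we have $V'(\rho)=\frac23\bigl(1-(b/\rho)^{3/2}\bigr)$. This lies in $[0,\,1-b/\rho]$, because $\frac23(1-x^{3/2})=\int_x^1\sqrt y\,dy\le1-x$ on $[0,1]$. Integrating gives
$$0\le V(\rho)\le\rho,\qquad V(1)\le1-b+b\ln b. \tag{S3}$$

**Lemma S4. (Potential inequality)** *For all $\rho,r\in[0,1]$ and $u\in[-1,1]$,*
$$(1-r^2)\rho u-2b(1-r)\le(1+u)V(\rho)-(1+ru)V(r\rho).$$

*Proof.* Both sides are affine in $u$, so it suffices to check $u=\pm1$.

For $u=-1$, the left side is at most $-(1-r)\rho$. The right side is $-(1-r)V(r\rho)$, which is at least $-(1-r)\rho$ by (S3).

For $u=1$, the claim is
$$(1-r)\bigl((1+r)\rho-2b\bigr)\le2V(\rho)-(1+r)V(r\rho).$$
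There are three cases.

(1) Case $\rho\le b$. The left side is nonpositive and the right side is zero.

(2) Case $r\rho\ge b$. Inserting the formula for $V$, the right side minus the left side equals
$$\frac\rho3(1-r)^2-\frac43\,\frac{b^{3/2}}{\sqrt{r\rho}}\,(1-\sqrt r)^2 .$$
Since $b^{3/2}\le(r\rho)^{3/2}$, this is at least
$$\frac\rho3(1-\sqrt r)^2\bigl((1+\sqrt r)^2-4r\bigr)\ge0 .$$

(3) Case $r\rho<b<\rho$. As a function of $r\in[0,b/\rho]$, the right side is constant and the left side has derivative $2(b-r\rho)\ge0$. The claim follows from Case (2) at $r=b/\rho$. ∎

**Lemma S5. (Complex factors)** *Let $G=1-\operatorname{Re}\mathbb E\bigl[W_k\prod_i\overline{\xi_i}\bigr]$. Then*
$$\text{(a)}\quad G\le2\Bigl(1-\mathbb E\prod_i|\xi_i|\Bigr),\qquad\qquad\text{(b)}\quad G\le2\Bigl(1-\prod_i\mathbb E|\xi_i|\Bigr).$$

*Proof.* Write $\xi_{J_n}=r_ne^{\mathrm i\theta_n}$ with $r_n\in[0,1]$ and $\theta_n\in[0,2\pi)$, taking $\theta_n=0$ if $r_n=0$. Both are $\mathcal F_{n-1}$-measurable. Put
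$$\rho_n=r_1\cdots r_n,\qquad u_n=\operatorname{Re}\bigl(W_ne^{-\mathrm i(\theta_1+\dots+\theta_n)}\bigr).$$
Then $\rho_0=u_0=1$ and $|u_n|\le1$. By (S2), $\mathbb E[u_n\mid\mathcal F_{n-1}]=r_nu_{n-1}$. Telescoping gives
$$G=1-\mathbb E[\rho_ku_k]=\sum_{n=1}^k\mathbb E\bigl[(1-r_n^2)\rho_{n-1}u_{n-1}\bigr]. \tag{S4}$$

(a) We have $(1-r_n^2)\rho_{n-1}u_{n-1}\le2(1-r_n)\rho_{n-1}=2(\rho_{n-1}-\rho_n)$. Summing gives $G\le2(1-\mathbb E\rho_k)$.

(b) Let
$$s=\sum_n\mathbb E(1-r_n)=\sum_i\bigl(1-\mathbb E|\xi_i|\bigr),$$
and choose $b=e^{-s}$ in the definition of $V$. Put $U_n=(1+u_n)V(\rho_n)\ge0$. Then
$$\mathbb E[U_n\mid\mathcal F_{n-1}]=(1+r_nu_{n-1})\,V(r_n\rho_{n-1}).$$
Lemma S4, applied with $(\rho,r,u)=(\rho_{n-1},r_n,u_{n-1})$, gives
$$\mathbb E\bigl[(1-r_n^2)\rho_{n-1}u_{n-1}\bigr]\le2b\,\mathbb E(1-r_n)+\mathbb EU_{n-1}-\mathbb EU_n .$$
Sum over $n$ and use (S4), $U_0=2V(1)$ and (S3):
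$$G\le2bs+2V(1)\le2bs+2(1-b-bs)=2(1-e^{-s}).$$
Finally, $x\le e^{x-1}$ implies $\prod_i\mathbb E|\xi_i|\le e^{-s}$. ∎

## C Bounds for symmetric classifiers

We use two known facts about independent symmetric classifiers.

- **Fact 1** (Meyen et al., 2021, Theorem 3). If the individual accuracies are $a_i$, the ensemble accuracy is at most that of specialists with these accuracies, which is $1-\frac12\prod_i(2-2a_i)$.
- **Fact 2** (Land et al., 2005; Sutskover et al., 2005). If the individual informations are $x_i$, the ensemble information is at least that of generalists with informations $x_i$, and at most $1-\prod_i(1-x_i)$.

*Proof of Theorem 5, Corollary 6 and Proposition 7.*

(1) *Lower bounds.* Let $g$ be the law of the coordinated ensemble's confidence $C=\max\{p_k,1-p_k\}$. A symmetric classifier with confidence distribution $g$ has accuracy $a$ and information $\mathrm I_{\rm co}$. Since $w_t(1-p)=\overline{w_t(p)}$, its spectrum is
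$$R(t)=\mathbb E\operatorname{Re}w_t(C)=\operatorname{Re}\varphi_{\rm co}(t).$$
Hence $n$ independent classifiers of this kind have spectrum $R^n$.

For odd $\ell$, the map $x\mapsto x^\ell$ is increasing on $\mathbb R$. Equation (S1), Lemma S3 and the binomial theorem give
$$\varphi_{\rm ind}(t)^\ell\le\Bigl(1-\frac1k+\frac{R(t)}k\Bigr)^{k\ell}=\mathbb E\,R(t)^{N_\ell}. \tag{S5}$$
The left side is the spectrum of the ensemble in Corollary 6. Integrating against $\mu$ and using (1), its accuracy is at least the expected accuracy of $N_\ell$ independent classifiers with confidence distribution $g$.

Given $N_\ell=n$, these classifiers achieve at least $\mathrm{Maj}_n(a)$, because they could ignore their confidences and vote. This proves the first bound of Corollary 6. The case $\ell=1$ is the lower bound of Theorem 5. Integrating (S5) against $\nu$ with $\ell=1$ and applying Fact 2 gives the lower bound of Proposition 7.

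Majority voting is optimal for identical generalists, so $\mathrm{Maj}_n(a)\ge a$ for $n\ge1$. Therefore
$$\mathbb E\,\mathrm{Maj}_{N_\ell}(a)\ge a-\bigl(a-\tfrac12\bigr)(1-1/k)^{k\ell},$$
with equality for $a=1$. The remaining lower bounds follow from $(1-1/k)^k\le1/e$.

(2) *Upper bounds.* Let $C_i$ and $\hat Y_i$ be the confidence and the output of classifier $i$ in the coordinated ensemble. Both are functions of the record. Summing over the step in which $i$ is run shows that $P(\hat Y_i=Y\mid C_i)=C_i$.

Following classifier $i$ is a possible decision rule, so $\mathbb EC_i\le a$. Similarly, writing $H$ for conditional entropy,
$$1-\mathrm I_{\rm co}=H(Y\hat Y_i\mid Z,X_1,\dots,X_k)\le H(Y\hat Y_i\mid C_i)=\mathbb EH_2(C_i).$$
Thus each classifier of the independent version has accuracy at most $a$ and information at most $\mathrm I_{\rm co}$. Facts 1 and 2 give the upper bounds.

(3) *Equality.* The relay has accuracy $a$ and information $1-H_2(a)$. With $\ell$ independent copies of each of its classifiers, $N_\ell$ generalists of accuracy $a$ are active and the rest are idle. This attains the lower bounds.

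The stack has accuracy $a$ and information $2a-1$. Its independent version guesses with probability $(2-2a)^k$ and is certain otherwise. This attains the upper bounds. ∎

## D Bounds for arbitrary classifiers

*Proof of Theorems 9 and 10.*

(1) *Mirroring.* The mirror of a mode $m=(P^+,P^-)$ is $\bar m=(P^-,P^+)$. It satisfies $\varphi_{\bar m}=\overline{\varphi_m}$.

After the $k$ steps of the coordinated ensemble, run $k$ further classifiers in the modes $\bar M_1,\dots,\bar M_k$. This is a coordinated ensemble of size $2k$. Its record contains the original record, so its advantage is at least $\mathrm{adv}_{\rm co}$.

The added modes are $\mathcal F_k$-measurable. Applying Lemma S2 to the last $k$ steps shows that the enlarged ensemble has spectrum $\mathbb E\bigl[w_t(p_k)\prod_i\overline{\varphi_{M_i}(t)}\bigr]$. By (1),
$$\mathrm{adv}_{\rm co}\le\int G(t)\,\mu(dt),$$
where $G(t)$ is the quantity of Lemma S5 at frequency $t$.

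(2) *The inequalities.* By (S1), $\operatorname{Re}\varphi_{\rm ind}\le\prod_i\mathbb E|\varphi_{M_i}|$. Lemma S5(b) therefore gives $G\le2(1-\operatorname{Re}\varphi_{\rm ind})$. Integrating yields $\mathrm{adv}_{\rm co}\le2\,\mathrm{adv}_{\rm ind}$.

Lemma S5(a) gives $\mathrm{adv}_{\rm co}\le2\,\mathbb E\Phi(\mathbf M)$. Moreover $\Phi(\mathbf m)\le\mathrm{adv}(\mathbf m)$, because $\operatorname{Re}\prod_i\varphi_{m_i}\le\prod_i|\varphi_{m_i}|$.

(3) *Optimality in Theorem 9.* Consider a schedule with $n_+$ classifiers in the one-sided mode $+1$ and $n_-$ in the one-sided mode $-1$. Any alarm reveals the label. Silence has probability $(1-q)^{n_\pm}$ when $Y=\pm1$. The advantage is therefore
$$1-(1-q)^{\max\{n_+,n_-\}}\le q\max\{n_+,n_-\}.$$
The aligned ensemble has $\mathrm{adv}_{\rm co}=1-(1-q)^k$. In its independent version, $n_+-n_-$ is a sum of $k$ independent fair signs, so $\mathbb E\max\{n_+,n_-\}\le(k+\sqrt k)/2$. Hence
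$$\liminf_{q\to0}\frac{\mathrm{adv}_{\rm co}}{\mathrm{adv}_{\rm ind}}\ge\frac{2k}{k+\sqrt k},$$
and the right side tends to 2 as $k\to\infty$.

(4) *Optimality in Theorem 10.* Use the mode that returns $Y$ with probability $q$ and a blank otherwise. Run classifiers in this mode until one returns $Y$, and leave the rest idle. Then $\mathrm{adv}_{\rm co}=1-(1-q)^k$, which tends to 1 as $k\to\infty$. A schedule with $n$ active classifiers has advantage $1-(1-q)^n$, so
$$\mathbb E\,\mathrm{adv}(\mathbf M)\;\longrightarrow\;\sum_{n\ge1}q(1-q)^{n-1}\bigl(1-(1-q)^n\bigr)=\frac1{2-q}.$$
Now let $q\to0$. ∎

*Proof of Corollary 11.* Take a constant gate, $J_n=n$, and the modes $M_n=(P_n^X,Q_n^X)$, which depend only on $X_1,\dots,X_{n-1}$. The record $X$ has law $P$ when $Y=+1$ and law $Q$ when $Y=-1$. Hence $\mathrm{adv}_{\rm co}=\mathrm{TV}(P,Q)$, and the unconditional law of $X$ is $(P+Q)/2$.

The independent case is now Theorem 9, and the equal case is Theorem 10. Both optimality examples have this form, once the gate in step (3) is written as an extra first coordinate with the same law under both labels. ∎

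## E Bounds for martingales

As in von Bahr and Esseen (1965), we use the identity
$$\mathbb E|T|=\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Re}\mathbb Ee^{\mathrm itT}}{t^2}\,dt. \tag{S6}$$
The role of the mirrored modes is played by a decoupled tangent sequence (see de la Peña and Giné, 1999).

*Proof of Theorem 12.* Let $(\mathcal F_n)$ be the filtration of the martingale. Put $S_n=D_1+\dots+D_n$, $S=S_k$ and $S'=\sum_iD_i'$. Let $\xi_n(t)$ be the characteristic function of a regular conditional law of $D_n$ given $\mathcal F_{n-1}$. For each $t$, the assumptions of Section B hold with $W_n=e^{\mathrm itS_n}$ and $J_n=n$. Also,
$$\mathbb Ee^{\mathrm itS'}=\prod_n\mathbb E\,\xi_n(t).$$

(1) *General case.* On an enlarged probability space, take $\tilde D_1,\dots,\tilde D_k$ conditionally independent given $\mathcal F_k$, with conditional characteristic functions $\xi_1,\dots,\xi_k$. Their sum $\tilde S$ is integrable and satisfies $\mathbb E[\tilde S\mid\mathcal F_k]=0$. Jensen's inequality gives $\mathbb E|S|\le\mathbb E|S-\tilde S|$.

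We have $\mathbb Ee^{\mathrm it(S-\tilde S)}=\mathbb E\bigl[W_k\prod_n\overline{\xi_n(t)}\bigr]$. Lemma S5(b) therefore gives
$$1-\operatorname{Re}\mathbb Ee^{\mathrm it(S-\tilde S)}\le2\Bigl(1-\prod_n\mathbb E|\xi_n(t)|\Bigr)\le2\bigl(1-\operatorname{Re}\mathbb Ee^{\mathrm itS'}\bigr).$$
By (S6), $\mathbb E|S-\tilde S|\le2\,\mathbb E|S'|$.

For optimality, let $D_i=Z(B_i-q)$, where $Z$ is a fair sign, the $B_i$ are Bernoulli($q$), all are independent, and $kq\le1$. The centered sum $\sum_iB_i-kq$ is negative only when every $B_i$ is zero, so $\mathbb E|S|=2kq(1-q)^k$. The independent copies are $Z_i(B_i-q)$ with independent signs $Z_i$, so $\mathbb E|S'|\le kq+q\sqrt k$. Let $q\to0$ and then $k\to\infty$.

(2) *Conditionally symmetric case.* Now every $\xi_n$ is real. With $R(t)=\mathbb E\cos(tS)$, Lemma S3 gives
$$\mathbb Ee^{\mathrm itS'}\le\mathbb E\,R(t)^N .$$
The right side is the characteristic function of $T=\sum_{j\le N}\varepsilon_jA_j$, where the $A_j$ are independent copies of $|S|$, independent of $N$ and of the signs. By (S6), and then Jensen's inequality conditionally on $N$ and the signs,
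$$\mathbb E|S'|\ge\mathbb E|T|\ge\kappa_k\,\mathbb E|S| .$$

For equality, let $Z$ be uniform on $\{1,\dots,k\}$ and $\mathcal F_0$-measurable, and take $D_i=\varepsilon_i\mathbf 1\{Z=i\}$ with independent fair signs. Then $|S|=1$ and $\mathbb E|S'|=\kappa_k$. ∎
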